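\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcase}[1]{\textit{Missing Case #1}}

\begin{document}

\title{Exact Limits of Independence Testing in the Presence of Arbitrarily Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines when, and from how many observations, the independence of $X$ and $Y$ can be rejected if either or both may be missing and nothing is assumed about the missingness mechanism. An observed law is shown to be compatible with independence exactly when a convex system of inequalities is feasible, although the marginal laws that explain it do not form a convex set. This leads to a test, computed by convex programming, that controls the Type I error at every sample size and is consistent against every law at which any valid test has nontrivial power. For densities of H\"older smoothness $\sigma\in(1/2,2]$ at distance $\eps$ from the compatible laws, and a proportion $s$ of incomplete pairs, the optimal sample size is of order $\eps^{-2-1/\sigma}\xi/\log\xi$, where $\xi=3+\eps^{-1/\sigma}\min(1,s/\eps)^2$. The test attains this order. As an application, a normal correlation $\rho$ is detectable under symmetric, completely random missingness if and only if $s<1-\sqrt{(1-|\rho|)/(1+|\rho|)}$.
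\end{abstract}

\section{Introduction}

We study tests of independence that keep their level whatever the reason for which data are missing. Zeng, Adams and Bodenham \cite{zeng2025} constructed such a test from Spearman's footrule. They computed the smallest and largest values of the footrule over all imputations, and rejected when every value between the two is significant. In their simulations, with $200$ normal pairs of correlation $0.5$ and completely random missingness, the power reaches zero when $22\%$ of the pairs are incomplete.

Their bounds are tight, so no more can be obtained from the same complete-data test. This does not say what can be obtained from the data. The loss of power might be the price of making no assumption about the missingness, or it might be a property of the footrule. To decide, one needs to know which dependent laws can be detected by some valid test, whether one computable test detects all of them, and how many observations this takes.

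We answer these three questions. The obstacle is that the missing values hide the marginal laws as well as the dependence. The null hypothesis then asks whether a polytope of imputed tables contains a matrix of rank one, which is a nonconvex problem. The key observation is that the marginal laws need not be normalized. The resulting relaxation is convex on the logarithmic scale, and it turns out to be exact.

\subsection{Contributions}

Theorem~\ref{thm:char} characterizes the observed laws that are compatible with independence, for any combination of missingness patterns. Theorem~\ref{thm:normal} solves the characterization for normal data. For correlation $0.5$ and the completely random missingness used in \cite{zeng2025}, dependence is detectable until about $42\%$ of the pairs are incomplete, and no further.

Algorithm~\ref{alg:test} turns the characterization into a test, based on the number of $m$-tuples of complete pairs that share a cell of a grid. Theorem~\ref{thm:level} shows that it controls the Type I error under arbitrary missingness. Theorem~\ref{thm:consistent} shows that a version without tuning parameters is consistent against every incompatible law.

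Theorem~\ref{thm:minimax} gives the optimal sample size for smooth alternatives. The upper and lower bounds agree up to constants, including the logarithmic factor, uniformly in the proportion of incomplete pairs. For example, Lipschitz alternatives at distance $\eps$ require order $\eps^{-3}$ observations when $s\le\eps^{3/2}$, as they do with complete data. They require order $\eps^{-4}/\log(1/\eps)$ observations once $s\ge\eps$.

\subsection{Missing data mechanisms}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent and identically distributed (i.i.d.). A \emph{mechanism} is any conditional law of the set of missing entries given this whole sample. In particular, whether an entry is missing may depend on the other pairs. The data are \emph{missing completely at random} (MCAR) if the missingness patterns of the pairs are i.i.d.\ and independent of the sample.

A possibly randomized test is \emph{valid at level} $\alpha$ if it rejects with probability at most $\alpha$ whenever $X_1$ and $Y_1$ are independent, for all marginal laws and all mechanisms. This is the guarantee sought in \cite{zeng2025}. Power is evaluated when the partially observed pairs, which we call \emph{records}, are i.i.d.

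\subsection{Related Work}

Most independence tests for incomplete data restrict the mechanism \cite{alvo1995,cuparic2026}. Worst-case analysis is developed in \cite{horowitz2000,manski2003}, and the work closest to ours is \cite{zeng2025}. Cutbill and Tabri \cite{cutbill2022} derive worst-case bounds for Kendall's $\tau$ that always contain zero. These two papers each concern a particular coefficient.

For a single, known full-data law, the attainable observed laws are described by Artstein's inequalities \cite{artstein1983}; see also \cite[Theorem 3]{ma2024}. On a fixed finite state space, Simas, Wallin and Xiong \cite{simas2026} show that an observed law is detectable exactly when it lies outside the closure of the image of the null model, and they obtain $n^{-1/2}$ separation rates. Our contribution is to identify this image for the independence model, to make it computable, and to find the rates when the table grows or the data are continuous. Berrett and Samworth \cite{berrett2023} use compatibility in a similar way for a different hypothesis, namely MCAR.

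Optimal rates for independence testing with complete data are given in \cite{albert2022,berrett2021}. Three regimes analogous to ours appear, up to logarithmic factors, in tolerant goodness-of-fit testing \cite{canonne2022,kania2025}, where the null hypothesis is a total variation ball around a known law. Treating the incomplete pairs as contamination of that kind only detects alternatives at distance of order $s$ or more. Here $\eps$ may be arbitrarily small while $s$ is fixed.

Several tools are borrowed. Our statistic estimates the sum that defines the doubly minimized R\'enyi information of \cite{lapidoth2019,tomamichel2018}, using falling factorials as in \cite{acharya2017}. The semidefinite bound on cut norms is from \cite{alon2006}, and the argument with tight sets is familiar from polymatroids \cite{edmonds1970}. The lower bound uses Ingster's random perturbations \cite{ingster2003}.

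\section{Exact Conditions for Independence in the Presence of Missing Data}

\subsection{Notation and definitions}

Write $[k]=\{1,\ldots,k\}$, $x_+=\max(x,0)$ and $(N)_m=N(N-1)\cdots(N-m+1)$. Let $I(\cdot)$ be the indicator function and $|f|$ the total mass of a measure $f$. The variables take values either in $[0,1]$, or in $[k]$, in which case we speak of a \emph{table} and identify measures with vectors and matrices. Real data are first mapped onto $(0,1)$ by a fixed increasing bijection. This loses nothing, since imputed values equal to $0$ or $1$ are never observed and can be moved to $1/2$.

The \emph{observed law} of a record is $\nu=(\mu,a,b,w)$. Here $\mu$ is the sub-probability law of $(X,Y)$ on the event that both are observed, $a$ that of $X$ when only $X$ is observed, and $b$ that of $Y$ when only $Y$ is observed. Both are missing with probability $w$. The proportion of incomplete pairs is $s=1-|\mu|$. The probability that a record could have come from $A\times B$ is
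\[
\nu^+(A,B)=\mu(A\times B)+a(A)+b(B)+w .
\]
Grouping $[0,1]$ into $k$ equal bins turns $\nu$ into the observed law $\nu^{(k)}$ of a table.

\begin{definition}
An \emph{imputation} of $\nu$ is a measure $R=\mu+R_a+R_b+R_w$, where $R_a,R_b,R_w$ are nonnegative measures, $R_a$ has first marginal $a$, $R_b$ has second marginal $b$, and $|R_w|=w$. We call $\nu$ \emph{compatible} if one of its imputations is a product law $P\otimes Q$. The total variation distance from $\nu$ to the set of compatible laws is denoted by $\Delta(\nu)$.
\end{definition}

Equivalently, $\nu$ is compatible if it is the observed law of an independent pair under some mechanism. The densities of $\mu,R_a,R_b,R_w$ with respect to $P\otimes Q$ are the conditional probabilities of the four patterns.

\subsection{Characterization of the compatible laws}

We follow the division into three missing cases in \cite{zeng2025}. All proofs are in the Supplementary Material.

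\subsubsection{Missing Cases I and III}

In \mcase{I} one variable, say $Y$, is always observed, so its law $Q$ is known. A table is then compatible if and only if $\sum_i\max_{j:Q_j>0}\mu_{ij}/Q_j\le1$, which is the instrumental inequality \cite{manski2003,pearl1995}. In \mcase{III} the two values are always missing together. Then $\nu$ is compatible if and only if $\mu\le P\otimes Q$ for some $P$ and $Q$. Both statements follow directly from the definition.

\subsubsection{Missing Case II}

In \mcase{II} either value may be missing, but not both. Take $k=2$, $\mu_{22}=1/4$ and $a_1=b_1=3/8$, with all other masses zero. Then $P\otimes Q$ is an imputation if and only if
\[
P_2Q_2=1/4,\qquad P_2\le5/8,\qquad Q_2\le5/8 .
\]
These pairs $(P,Q)$ form an arc of a hyperbola. The set is not convex, either in $(P,Q)$ or in $(\log P,\log Q)$.

\subsubsection{General missing case}

The following result removes this difficulty for all patterns at once.

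\begin{theorem}\label{thm:char}
An observed law $\nu$ is compatible if and only if there are finite measures $f$ and $g$ such that
\begin{align*}
(i)&\quad \mu\le f\otimes g,\\
(ii)&\quad f(A)\,g(B)\le\nu^+(A,B)\quad\text{for all Borel sets }A,B.
\end{align*}
\end{theorem}

There is no requirement that $|f||g|=1$. For a table, give zero weight to the rows and columns on which $\mu$ vanishes, and put $f_i=e^{u_i}$ and $g_j=e^{v_j}$ on the others. Then $(i)$ is linear and $(ii)$ is convex in $(u,v)$. The strategy of the proof is to increase $f$ and $g$ until every row and column lies in a rectangle for which $(ii)$ is an equality. Such rectangles can be merged, so the total mass must have reached one.

The characterization is stable under small violations.

\begin{proposition}\label{prop:stable}
For the observed law $\nu$ of a table and any $f,g\in[0,\infty)^k$,
\[
\Delta(\nu)\le\sum_{i,j}(\mu_{ij}-f_ig_j)_++\max_{A,B\subset[k]}\{f(A)g(B)-\nu^+(A,B)\}_+ .
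\]
\end{proposition}

\subsection{The exact threshold for normal data}

\begin{theorem}\label{thm:normal}
Suppose $(X,Y)$ is bivariate normal with correlation $\rho\in(-1,1)$ and the data are MCAR with $|a|=|b|$. Then the observed law is compatible if and only if
\[
s\ge1-\sqrt{\frac{1-|\rho|}{1+|\rho|}} .
\]
The condition remains necessary when $|a|\ne|b|$.
\end{theorem}

In other words, dependence can be detected exactly when Fisher's transform $\operatorname{artanh}|\rho|$ exceeds $-\log(1-s)$.

\begin{remark}
The footrule test does not reach this threshold, even asymptotically. Consider MCAR data in \mcase{III} with $\rho>0$. The complete-data footrule divided by $n^2$ converges to $1/2-\pi^{-1}\arcsin\{(1+\rho)/2\}$, which is below the null value $1/3$. Imputing half of the missing pairs at each of the two discordant corners changes the limit to $1/2-(1-s)^2\pi^{-1}\arcsin\{(1+\rho)/2\}$. When this exceeds $1/3$, the footrule bounds enclose the null mean and the power tends to zero. For $\rho=0.5$ this happens when $s\ge0.215$, whereas the threshold in Theorem~\ref{thm:normal} is $1-3^{-1/2}\approx0.423$.
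\end{remark}

\section{Optimal Independence Testing with Missing Data}

\subsection{The test and its Type I error}

Fix integers $k,m,r\ge2$. We call them \emph{admissible} at level $\alpha$ if $m\le n/2$ and $r\ge\log(3k^2/\alpha)$. Group each variable into $k$ equal bins. Let $\hat\nu$ be the empirical law of the binned records, and $N_{ij}$ the number of complete pairs in cell $(i,j)$. Define
\begin{equation}\label{eq:stat}
T(f,g)=\sum_{i,j}\frac{W_{ij}}{(f_ig_j)^{m-1}},\qquad W_{ij}=I(N_{ij}\ge r)\frac{(N_{ij})_m}{(n)_m},
\end{equation}
with $0/0=0$ and $x/0=\infty$ for $x>0$. Since $W_{ij}$ estimates $\mu_{ij}^m$, for large $m$ the statistic detects violations of $(i)$. Hiding entries can only decrease it.

To check $(ii)$, let $\|E\|_\star=\max\sum_{i,j}E_{ij}\langle x_i,y_j\rangle$ for a $k\times k$ matrix $E$, where $x_i,y_j$ range over the unit ball of $\mathbb{R}^{2k}$. This norm is the value of a semidefinite program. For all $A,B\subset[k]$,
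\begin{equation}\label{eq:groth}
\sum_{i\in A,\,j\in B}E_{ij}\le\|E\|_\star\le2\max_{x,y\in\{-1,1\}^k}\sum_{i,j}E_{ij}x_iy_j ,
\end{equation}
where the second inequality is Grothendieck's; see \cite{alon2006}.

\begin{algorithm}[ht]
\caption{A test of independence under arbitrary missingness}\label{alg:test}
\begin{algorithmic}[1]
\Require $n$ records, a level $\alpha$, and admissible $k,m,r$.
\Ensure A decision on the hypothesis of independence.
\State Compute $\hat\nu$ and the numbers $W_{ij}$ in \eqref{eq:stat}.
\State Let $\eta=m\sqrt{6/(\alpha n)}\exp(8m^2/r)$ and $\gamma=\sqrt{8\{k\log4+\log(3/\alpha)\}/n}$.
\State Reject unless there are $f,g\in[0,\infty)^k$, an imputation $R$ of $\hat\nu$ and a matrix $E$ with
\Statex \qquad (C1) $|f||g|\le1$,
\Statex \qquad (C2) $T(f,g)\le1+\eta$,
\Statex \qquad (C3) $f_ig_j\le R_{ij}+E_{ij}$ for all $i,j$, and $\|E\|_\star\le\gamma$.
\end{algorithmic}
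\end{algorithm}

The \emph{combined test} needs no tuning parameters. It considers all $(k,m,r)=(2^{j_1},2^{j_2},2^{j_3})$ with entries between $2$ and $n$, and assigns to each the level $\alpha/\prod_{l=1}^3j_l(j_l+1)$. It rejects if Algorithm~\ref{alg:test} rejects for some triple that is admissible at its level.

\begin{remark}
Rows and columns on which all $W_{ij}$ vanish can be given zero weight. On the others, (C1)--(C3) are jointly convex in $(\log f,\log g,R,E)$. Algorithm~\ref{alg:test} is therefore a convex feasibility problem with $\mathcal{O}(k^2)$ variables, $\mathcal{O}(k^2)$ linear and exponential constraints, and one semidefinite constraint of order $2k$. The combined test solves $\mathcal{O}(\log^3n)$ such problems.
\end{remark}

\begin{theorem}\label{thm:level}
For every $n$, Algorithm~\ref{alg:test} and the combined test are valid at level $\alpha$.
\end{theorem}

The next result shows that no valid test detects a law that the combined test misses. It needs no smoothness, and ties are allowed.

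\begin{theorem}\label{thm:consistent}
Suppose the records are i.i.d.\ with law $\nu$. If $\nu$ is compatible, every valid test has power at most $\alpha$ for every $n$. Otherwise, the power of the combined test tends to one as $n\to\infty$.
\end{theorem}

\subsection{The optimal sample size}

We first give a power guarantee for tables.

\begin{proposition}\label{prop:power}
For $L\ge1$ and $\beta\in(0,1)$ there are constants $c_1,c_2,k_0$ with the following property. Let $\nu$ be the observed law of a table with $k\ge k_0$, $1/L\le k^2\mu_{ij}\le L$ for all $i,j$, and $\Delta(\nu)\ge\eps>0$. Suppose
\[
\max\{3,\ 1/\alpha,\ k\min(1,s/\eps)^2\}\le\xi\le k,
\]
\[
m-1\ge\frac{c_1}{\eps}\sqrt{\frac{\xi}{k}},\qquad r\ge c_2\Big(\frac{m^2}{\log\xi}+\log k\Big),\qquad n\ge16Lk^2r .
\]
Then $k,m,r$ are admissible, and Algorithm~\ref{alg:test} has power at least $1-\beta$ at $\nu$.
\end{proposition}

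For $\sigma\in(0,1]$, call a function $p$ \emph{$(\sigma,L)$-smooth} if $|p|\le L$ and $|p(x)-p(x')|\le L\|x-x'\|^\sigma$. For $\sigma\in(1,2]$, require instead $|p|\le L$, $\|\nabla p\|\le L$ and $\|\nabla p(x)-\nabla p(x')\|\le L\|x-x'\|^{\sigma-1}$.

\begin{definition}
Given $\eps>0$ and $s_1,s_2,s_3\ge0$, let $\mathcal{A}$ be the set of observed laws with
\[
\Delta(\nu)\ge\eps,\qquad(|a|,|b|,w)=(s_1,s_2,s_3),
\]
such that $\mu,a,b$ have $(\sigma,L)$-smooth densities and the density of $\mu$ is at least $1/L$. Let $n^*$ be the smallest $n$ for which some test valid at level $\alpha$ has power at least $1-\beta$ throughout $\mathcal{A}$.
\end{definition}

We can now state the main result.

\begin{theorem}\label{thm:minimax}
Fix $\sigma\in(0,2]$, $s_0\in(0,1)$, $\alpha,\beta>0$ with $\alpha+\beta<1$, and $L\ge L_0$, where $L_0$ depends only on $s_0$. There are $c,C,\eps_0>0$, depending only on these quantities, for which the following holds. Let $\eps\le\eps_0$ and $s=s_1+s_2+s_3\le s_0$. If $\sigma\le1/2$, suppose also that $s\ge\eps^2\log^2(1/\eps)$. Then
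\[
c\,\eps^{-2-1/\sigma}\frac{\xi}{\log\xi}\le n^*\le C\,\eps^{-2-1/\sigma}\frac{\xi}{\log\xi},
\qquad\text{where }\ \xi=3+\eps^{-1/\sigma}\min(1,s/\eps)^2 .
\]
The upper bound is attained by Algorithm~\ref{alg:test}. The combined test attains it with $\xi$ replaced by $\max\{\xi,\log^7(1/\eps)\}$.
\end{theorem}

Table~\ref{tab:regimes} shows the three regimes. The order of $n^*$ depends on the pattern probabilities only through their sum. For any fixed $s>0$ the combined test is optimal up to a constant, without knowing $\sigma$, $L$, $s$ or $\eps$.

\begin{table}[ht]
\centering
\caption{Orders of the optimal sample size $n^*$ and of the tuple size $m$ that attains it, for $\sigma\in(1/2,2]$.}\label{tab:regimes}
\begin{tabular}{lll}
\hline
Proportion of incomplete pairs & $n^*$ & $m$\\
\hline
$s\le\eps^{1+1/(2\sigma)}$ & $\eps^{-2-1/\sigma}$ & $\eps^{-1+1/(2\sigma)}$\\
$\eps^{1+1/(2\sigma)}\le s\le\eps$ & $s^2\eps^{-4-2/\sigma}/\log(3+s^2\eps^{-2-1/\sigma})$ & $s/\eps^2$\\
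$\eps\le s\le s_0$ & $\eps^{-2-2/\sigma}/\log(1/\eps)$ & $1/\eps$\\
\hline
\end{tabular}
\end{table}

The lower bound starts from a random MCAR alternative. We construct a mechanism that reads an independent sample one pair at a time, and hides entries so as to reproduce the predictive law of the next record under that alternative. It succeeds until the posterior becomes informative enough for the predictive density to exceed the true one.

\begin{remark}
This mechanism makes the missingness of a pair depend on earlier records. We do not claim the same lower bound for tests that need only be valid when each pair is masked separately. The theorem leaves open $\sigma>2$, and very small $s$ when $\sigma\le1/2$. The constants in Algorithm~\ref{alg:test} are conservative, and the footrule test may well be more powerful in small samples.
\end{remark}

\clearpage
\section*{Supplementary Material}
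\appendix

\section{Some preliminary lemmas}

\begin{lemma}\label{lem:closure}
If $\nu^{(k)}$ is compatible for infinitely many $k$, then $\nu$ is compatible.
\end{lemma}

\begin{proof}
For each such $k$ there is a joint law $\Lambda_k$ of $X$, $Y$ and the missingness pattern with two properties. The variables $X$ and $Y$ are independent, and the law of the record is $\nu$ with each observed value moved to the midpoint of its bin. These observed laws converge weakly to $\nu$. By compactness, a subsequence of $\Lambda_k$ converges weakly to some $\Lambda$. A weak limit of product laws is a product law, and the record is a continuous function of $X$, $Y$ and the pattern. Hence, under $\Lambda$, the variables are independent and the record has law $\nu$.
\end{proof}

\begin{lemma}\label{lem:approx}
If $\mu,a,b$ have $(\sigma,L)$-smooth densities with $\sigma\le2$, then $\Delta(\nu)\le\Delta(\nu^{(k)})+CLk^{-\sigma}$ for an absolute constant $C$.
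\end{lemma}

\begin{proof}
Let $\phi_i$ equal $k$ at the midpoint of bin $i$ and $0$ at the other midpoints. Extend it linearly between midpoints and as a constant beyond the two extreme ones. Each $\phi_i$ is a probability density. Replace each observed bin index $i$ by an independent draw from $\phi_i$. This operation preserves compatibility and does not increase total variation distances. The image $\tilde\nu$ of $\nu^{(k)}$ therefore satisfies $\Delta(\tilde\nu)\le\Delta(\nu^{(k)})$.

Let $p$ be one of the three densities of $\nu$, and $\tilde p$ its counterpart in $\tilde\nu$. Then $\tilde p$ interpolates the cell averages of $p$, linearly in each coordinate. Thus $\tilde p(x)$ is the average of $p$ under a probability law supported within distance $3/k$ of $x$. This law has mean $x$ unless $x$ is within $1/(2k)$ of the boundary. By smoothness, with a Taylor expansion when $\sigma>1$, we have $|\tilde p-p|\le CLk^{-\sigma}$ away from the boundary strip and $|\tilde p-p|\le CLk^{-\min(\sigma,1)}$ on it. The strip has measure at most $2/k$, so integration completes the proof.
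\end{proof}

\begin{lemma}\label{lem:poisson}
Let $N$ be Poisson with mean $\lambda\ge60m$, and let $Z=(N)_m/\lambda^m$. Then $\E Z=1$, $\Pr(N<3\lambda/4)\le e^{-\lambda/32}$, and
\[
\E Z^4\le e^{16m^2/\lambda},\qquad \E[Z^{-30};\,N\ge3\lambda/4]\le2e^{3660m^2/\lambda}.
\]
\end{lemma}

\begin{proof}
The first two statements are the formula for Poisson factorial moments and the Chernoff bound. For $|t|\le1$ we have $\E e^{t(N-\lambda)}=\exp\{\lambda(e^t-1-t)\}\le e^{\lambda t^2}$. Since $Z\le(N/\lambda)^m\le e^{m(N-\lambda)/\lambda}$, taking $t=4m/\lambda$ bounds $\E Z^4$. If $N\ge3\lambda/4$, then $(N-m)/\lambda\ge1/2$. Since $\log x\ge-2|x-1|$ for $x\ge1/2$,
\[
Z\ge\{(N-m)/\lambda\}^m\ge\exp\{-2m(|N-\lambda|+m)/\lambda\}.
\]
Taking $t=\pm60m/\lambda$ gives the last bound.
\end{proof}

\section{Proof of the characterization}

\subsection{Proof of Theorem~\ref{thm:char}}

Every imputation $R$ satisfies $\mu\le R$ and $R(A\times B)\le\nu^+(A,B)$, which proves necessity. Conditions $(i)$ and $(ii)$ are preserved by binning. By Lemma~\ref{lem:closure}, it is therefore enough to prove sufficiency for tables.

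If $\mu=0$, choose probability vectors $P,Q$ with $a=|a|P$ and $b=|b|Q$. Splitting $P\otimes Q$ in the proportions $|a|,|b|,w$ shows that it is an imputation.

Suppose $\mu\ne0$, so that $|f|,|g|>0$. Consider the pairs $(f',g')$ that dominate $(f,g)$ coordinatewise and satisfy $(ii)$. They form a closed set, which is bounded because $|f'||g'|\le\nu^+([k],[k])=1$. Replace $(f,g)$ by a member that maximizes $|f'||g'|$. Put $D=f\otimes g-\mu\ge0$ and
\[
F(A,B)=a(A)+b(B)+w-D(A\times B)\ge0 .
\]
Call $(A,B)$ \emph{tight} if $F(A,B)=0$. Comparing indicator functions shows that, for any nonnegative measure $D$,
\begin{equation}\label{eq:super}
D(A\times B)+D(A'\times B')\le D\big((A\cup A')\times(B\cup B')\big)+D\big((A\cap A')\times(B\cap B')\big).
\end{equation}
Hence $F(A\cup A',B\cup B')+F(A\cap A',B\cap B')\le F(A,B)+F(A',B')$. Since $F\ge0$, if $(A,B)$ and $(A',B')$ are tight then so is $(A\cup A',B\cup B')$.

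Every row $i$ belongs to $A$ for some tight pair $(A,B)$. Otherwise $f_i$ could be increased slightly without violating $(ii)$, contrary to maximality. The same holds for columns. Taking the union of all tight pairs shows that $([k],[k])$ is tight. That is,
\begin{equation}\label{eq:mass}
|f||g|=1,\qquad|D|=|a|+|b|+w .
\end{equation}

It remains to split $D$. Give cell $(i,j)$ the supply $D_{ij}$, and join it to three nodes: row $i$ with capacity $a_i$, column $j$ with capacity $b_j$, and a common node with capacity $w$. By the supply--demand theorem \cite{gale1957}, all supplies can be shipped provided that no set of cells has more supply than the total capacity of its neighbours. A nonempty set of cells with rows $A$ and columns $B$ has supply at most $D(A\times B)\le a(A)+b(B)+w$, which is that capacity. So a shipment exists, and by \eqref{eq:mass} it fills every node. The three kinds of shipment give $D=R_a+R_b+R_w$. Hence $f\otimes g$ is a product law and an imputation of $\nu$. \qed

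\subsection{Proof of Proposition~\ref{prop:stable}}

Denote the two terms on the right-hand side by $x$ and $y$. Let $\mu'_{ij}=\min(\mu_{ij},f_ig_j)$, so that $|\mu'|=|\mu|-x$, and define the observed law
\[
\nu'=(\mu',\ a,\ b,\ w+x+y)/(1+y).
\]
For all $A,B$ we have $f(A)g(B)\le\nu^+(A,B)+y\le\mu'(A\times B)+a(A)+b(B)+w+x+y$. Thus $f/(1+y)$ and $g$ satisfy $(i)$ and $(ii)$ for $\nu'$, and $\nu'$ is compatible. The law $\nu'$ can exceed $\nu$ only on the record with both values missing, and there by at most $x+y$. Their total variation distance is therefore at most $x+y$. \qed

\subsection{Proof of Theorem~\ref{thm:normal}}

We may assume standard marginals and $\rho\ge0$. Let $\Gamma$ be the law of $(X,Y)$, and let $\Phi=N(0,1)$, $\Psi=N(0,1+\rho)$ and $c=\sqrt{(1+\rho)/(1-\rho)}$. Their densities satisfy
\begin{equation}\label{eq:normal}
p_\Gamma(x,y)=c\,p_\Psi(x)p_\Psi(y)\exp\Big\{-\frac{\rho(x-y)^2}{2(1-\rho^2)}\Big\}.
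\end{equation}
The condition in the theorem is $(1-s)c\le1$.

Suppose $\nu$ is compatible, so that $(1-s)\Gamma\le P\otimes Q$. Partition $\mathbb{R}$ into intervals $A$ of equal length. By the Cauchy--Schwarz inequality,
\[
\sqrt{1-s}\,\sum_A\sqrt{\Gamma(A\times A)}\le\sum_A\sqrt{P(A)Q(A)}\le1 .
\]
Let the length tend to zero. Fatou's lemma gives $\sqrt{1-s}\int\sqrt{p_\Gamma(x,x)}\,dx\le1$. The integral equals $\sqrt c$ by \eqref{eq:normal}, which proves necessity.

For sufficiency, let $D=c\,\Psi\otimes\Psi-\Gamma$, which is nonnegative by \eqref{eq:normal}. We claim that
\begin{equation}\label{eq:square}
D(A\times A)\le(c-1)\Phi(A)\quad\text{for every Borel set }A.
\end{equation}
We may assume $0<\Phi(A)<1$. Let $G(t)=\Pr(|X|>t)$, and choose $t>0$ with $G(t)=\Phi(A)$. The ratio $p_\Psi/p_\Phi$ is nondecreasing in $|x|$, so $\Psi(A)\le G(t/\sqrt{1+\rho})$ by the Neyman--Pearson lemma. The $\chi^2_1$ density $p$ is log-convex, and hence so is $G(\sqrt u)=\int_0^\infty p(u+v)\,dv$. Also $G$ is convex on $[0,\infty)$ with $G(0)=1$. Since $1/(1+\rho)=(1+c^{-2})/2$, these two facts give
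\[
\Psi(A)^2\le G(t)\,G(t/c)\le G(t)\{1-1/c+G(t)/c\}.
\]
Finally, $X$ and $Y$ are conditionally i.i.d.\ given a common normal factor, so $\Gamma(A\times A)\ge G(t)^2$ by Jensen's inequality. This proves \eqref{eq:square}.

The measure $D$ is symmetric. Applying \eqref{eq:super} with $(A',B')=(B,A)$, and then \eqref{eq:square} to $A\cup B$ and $A\cap B$, gives $2D(A\times B)\le(c-1)\{\Phi(A)+\Phi(B)\}$. Take $f=(1-s)c\,\Psi$ and $g=\Psi$, which satisfy $(i)$. If $(1-s)c\le1$, then $(1-s)(c-1)\le s$, and so
\[
f(A)g(B)-\mu(A\times B)=(1-s)D(A\times B)\le\frac s2\{\Phi(A)+\Phi(B)\}\le a(A)+b(B)+w .
\]
The last step uses $a=b=(s-w)\Phi/2$. Thus $(ii)$ holds, and Theorem~\ref{thm:char} applies. \qed

\section{Proof of validity and consistency}

\subsection{Proof of Theorem~\ref{thm:level}}

The levels in the combined test sum to at most $\alpha$, so it suffices to treat Algorithm~\ref{alg:test}. Let the binned variables be independent with laws $P$ and $Q$, and put $q_{ij}=P_iQ_j$. Let $M_{ij}$ be the cell counts of the complete sample. Whatever the mechanism, $N_{ij}\le M_{ij}$ and $M/n$ is an imputation of $\hat\nu$. Take $f=P$, $g=Q$, $R=M/n$ and $E=q-R$. Then (C1) holds. We show that (C2) and (C3) hold outside three events, each of probability at most $\alpha/3$, that depend only on the complete sample.

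First, for fixed sign vectors $x,y$, the sum $\sum E_{ij}x_iy_j$ is a centred mean of $n$ independent signs. By Hoeffding's inequality and \eqref{eq:groth}, $\Pr(\|E\|_\star>\gamma)\le4^ke^{-n\gamma^2/8}=\alpha/3$.

Second, call a cell \emph{light} if $nq_{ij}\le r/e^2$. For a light cell, $\Pr(M_{ij}\ge r)\le(nq_{ij})^r/r!\le e^{-r}$. By admissibility, some light cell has $M_{ij}\ge r$ with probability at most $\alpha/3$. Outside this event,
\[
T(P,Q)\le T'=\sum_{(i,j)\text{ not light}}\frac{(M_{ij})_m}{(n)_m}\,q_{ij}^{1-m},\qquad\text{where }\ \E T'\le1 .
\]

Third, we bound the variance of $T'$. Its terms have nonpositive covariances, because $(n)_{2m}\le(n)_m^2$. For a single cell, use the identity $(M)_m^2=\sum_{l=0}^m\binom ml^2l!\,(M)_{2m-l}$. We have $\binom ml^2l!\le m^{2l}/l!$. Since $m\le n/2$, we also have $(n)_{2m-l}\le(n)_m(n)_{m-l}\le(n)_m^2(2/n)^l$. Hence
\[
\E\{(M_{ij})_m/(n)_m\}^2\le q_{ij}^{2m}\exp\{2m^2/(nq_{ij})\}.
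\]
Using $e^x-1\le xe^x$ and $2e^2\le16$,
\[
\operatorname{Var}T'\le\sum_{(i,j)\text{ not light}}q_{ij}^2\big[\exp\{2m^2/(nq_{ij})\}-1\big]\le\frac{2m^2}{n}e^{16m^2/r}=\frac{\alpha\eta^2}{3}.
\]
Chebyshev's inequality gives $\Pr(T'>1+\eta)\le\alpha/3$. \qed

\subsection{Proof of Theorem~\ref{thm:consistent}}

If $\nu$ is compatible, the records can be produced by masking an independent sample, which proves the first statement. Otherwise, by Lemma~\ref{lem:closure}, $\nu^{(k)}$ is incompatible for some power of two $k\ge2$. We now write $\nu$ for this table. The compatible tables form a compact set, so $\eps=\Delta(\nu)>0$. Let $\delta=\eps/(2k^2)$. Fix a power of two $m$ with $\delta(1-\delta)^{1-m}>4$, and then a power of two $r$ for which the triple is admissible at its level for all large $n$.

As $n\to\infty$, we have $\eta,\gamma\to0$, and almost surely $\hat\nu\to\nu$ and $W_{ij}\to\mu_{ij}^m$. Hence, with probability tending to one, $\eta\le1$, all $W_{ij}\ge\mu_{ij}^m/2$, and (C3) implies
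\[
f(A)g(B)\le\hat\nu^+(A,B)+\gamma\le\nu^+(A,B)+\eps/2\quad\text{for all }A,B.
\]
For such $f,g$, Proposition~\ref{prop:stable} gives a cell with $\mu_{ij}-f_ig_j\ge\delta$. In this cell $\mu_{ij}\ge\delta$ and $f_ig_j\le(1-\delta)\mu_{ij}$. Then $T(f,g)\ge\delta(1-\delta)^{1-m}/2>2$, so (C2) fails. \qed

\section{Proof of upper bounds}

\subsection{Proof of Proposition~\ref{prop:power}}

Take $c_2=4000$. Below, $C$ denotes constants that depend only on $L$ and $\beta$, and not on $c_1$. We take $k_0$ large in terms of $L$ and $\beta$. An event is \emph{likely} if it fails with probability at most $\beta/7$. We use at most seven likely events, none of which depends on $f$ or $g$. On their intersection we suppose that (C1)--(C3) have a solution and derive a contradiction. Put
\[
\ell=\log\xi,\qquad V=2\xi^{1/8}\le2k^{1/8},\qquad\kappa=(m-1)\eps\ge c_1\sqrt{\xi/k}.
\]
The assumptions give $r\ge c_2(m^2/\ell+\ell)\ge2c_2m$ and $r\ge c_2\log k\ge\log(3k^2/\alpha)$, so the triple is admissible. They also give
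\begin{equation}\label{eq:mn}
m/\sqrt n\le\sqrt\ell/k .
\end{equation}

\medskip\noindent\emph{Step 1: reduction to independent weights.}
Let $n'=n-\sqrt{7n/\beta}\ge n/2$. Extend the sample to an infinite i.i.d.\ sequence, and let $\mathcal{N}$ be an independent Poisson variable with mean $n'$. By Chebyshev's inequality, $\mathcal{N}\le n$ is likely. The counts $N'_{ij}$ of complete pairs among the first $\mathcal{N}$ records are independent Poisson variables with means $\lambda_{ij}=n'\mu_{ij}\ge8r$.

Let $Z_{ij}=(N'_{ij})_m/\lambda_{ij}^m$, and let $\mathcal{G}$ be the event that $N'_{ij}\ge3\lambda_{ij}/4$ for all cells. By Lemma~\ref{lem:poisson}, $\mathcal{G}$ is likely. Since $m^2/\lambda_{ij}\le\ell/(8c_2)$, the same lemma and Jensen's inequality give
\begin{equation}\label{eq:moments}
\E Z_{ij}=1,\qquad\E Z_{ij}^p\le V\ \ (1\le p\le4),\qquad\E[Z_{ij}^{-p};\mathcal{G}]\le V\ \ (1\le p\le30).
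\end{equation}
The probability that $\mathcal{G}$ holds and some $Z_{ij}<k^{-1/10}$ is at most $k^2Vk^{-3}$. So we may also assume that all $Z_{ij}\ge k^{-1/10}$.

On these events $N_{ij}\ge N'_{ij}\ge r$, and hence $W_{ij}\ge(n'/n)^mZ_{ij}\mu_{ij}^m>0$. By (C2), all $f_i$ and $g_j$ are positive. Define
\[
z_{ij}=(m-1)\log\frac{\mu_{ij}}{f_ig_j},\qquad S=\sum_{i,j}Z_{ij}\mu_{ij}e^{z_{ij}},
\]
so that $T(f,g)\ge(n'/n)^mS$. By \eqref{eq:mn}, $(n'/n)^m\ge1-C\sqrt\ell/k$ and $\eta\le\sqrt{6\xi\ell}\,\xi^{8/c_2}/k$. Therefore (C2) implies
\begin{equation}\label{eq:S}
S\le1+C\xi^{3/4}/k\le2 .
\end{equation}
From now on, sums without indices run over all cells, and arithmetic on matrices is entrywise.

\medskip\noindent\emph{Step 2: the case $\kappa\ge7$.}
By Hoeffding's inequality and a union bound over $4^k$ pairs, it is likely that $\hat\nu^+(A,B)\le\nu^+(A,B)+\sqrt{k/n}$ for all $A,B$. Also $\gamma\le C\sqrt{k/n}$. By \eqref{eq:mn} and $m\ge7/\eps$, we have $\sqrt{k/n}\le\eps\sqrt{\ell/k}$. So (C3) and \eqref{eq:groth} give $f(A)g(B)\le\nu^+(A,B)+\eps/2$ for all $A,B$. Proposition~\ref{prop:stable} and the inequality $x\log(x/y)\ge x-y$ then give
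\begin{equation}\label{eq:positive}
\sum\mu z_+\ge(m-1)\sum_{i,j}(\mu_{ij}-f_ig_j)_+\ge\kappa/2 .
\end{equation}

Let $\mathcal{H}$ be the family of sets $\{(i,j):u_i+v_j<\log\mu_{ij}\}$ with $(u,v)\in\mathbb{R}^{2k}$. Increasing all $u_i$ slightly, we may take $(u,v)$ off the $k^2$ hyperplanes $u_i+v_j=\log\mu_{ij}$. These cut $\mathbb{R}^{2k}$ into at most $\sum_{l\le2k}\binom{k^2}{l}\le(k^2+1)^{2k}$ regions, which bounds the size of $\mathcal{H}$.

For independent nonnegative variables $U_l$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's method give $\Pr\{\sum_l(U_l-\E U_l)\le-x\}\le\exp\{-x^2/(2\sum_l\E U_l^2)\}$. Since $\sum\mu^2\le L/k^2$, for each $H\in\mathcal{H}$ the bound
\[
\sum_{(i,j)\in H}Z_{ij}\mu_{ij}\ge\mu(H)-k^{-1/4}
\]
fails with probability at most $\exp\{-k^{3/2}/(2LV)\}\le\exp\{-k^{11/8}/(4L)\}$. It is therefore likely to hold for all $H\in\mathcal{H}$.

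Every level set $\{z>x\}$ belongs to $\mathcal{H}$. By \eqref{eq:S}, $e^{z_{ij}}\le2Lk^{2.1}$, so $z_{ij}\le3\log k$. Using \eqref{eq:positive},
\[
S\ge\sum Z\mu z_+=\int_0^{3\log k}\sum_{z_{ij}>x}Z_{ij}\mu_{ij}\,dx\ge\frac\kappa2-3k^{-1/4}\log k>2 .
\]
This contradicts \eqref{eq:S}.

\medskip\noindent\emph{Step 3: the case $\kappa<7$.}
Take $c_1\ge7$. Then $\min(1,s/\eps)\le\sqrt{\xi/k}\le\kappa/c_1<1$, so that
\begin{equation}\label{eq:small}
s\le(m-1)s\le\kappa^2/c_1,\qquad\xi/k\le\kappa^2/c_1^2 .
\end{equation}
We bound $S$ from below by tangent lines, with slopes chosen so that the random fluctuations do not interact with $f$ and $g$.

Let $\Pi$ be the orthogonal projection onto the matrices of the form $u_i+v_j$, and let $\Pi^\perp$ be the complementary projection. Each entry of $\Pi M$ is a row mean of $M$ plus a column mean minus the overall mean. Put
\[
h=\Pi^\perp\log\mu,\qquad\bar h=k^{-2}\sum_{i,j}|h_{ij}| .
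\]
Then $|h_{ij}|\le4\log L$ and $\Pi^\perp z=(m-1)h$. The matrix $\mu e^{-h}$ has rank one. Applying Proposition~\ref{prop:stable} to its factors gives $\eps\le\sum_{i,j}\mu_{ij}|1-e^{-h_{ij}}|$. Hence $\bar h\ge c_0\eps$ for some $c_0\in(0,1]$ that depends only on $L$. Define
\[
t_0=c_0/(400L^2),\qquad t=t_0\kappa,\qquad\zeta=tk^{-2}\,\Pi^\perp\operatorname{sign}(h),
\]
so that $|\zeta_{ij}|\le4Lt\mu_{ij}\le\mu_{ij}/2$. Let $K$ be the set of cells with $|h_{ij}|>k\bar h$, which has at most $k$ elements. Put $\tilde Z=1$ on $K$ and $\tilde Z=Z$ elsewhere, and define
\[
\Xi=(\tilde Z-1)(\mu+\zeta),\qquad\pi=\tilde Z(\mu+\zeta)-\Pi\Xi=\mu+\zeta+\Pi^\perp\Xi .
\]
The entries of $\Xi$ are independent and centred, with fourth moments at most $CVk^{-8}$. Each row mean, each column mean and the overall mean of $\Xi$ thus has fourth moment at most $CVk^{-10}$. The following four statements are therefore likely to hold.

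\begin{enumerate}
\item[(a)] All $2k+1$ of these means are at most $k^{-17/8}$ in absolute value. Indeed, Markov's inequality bounds the failure probability by $CVk^{-1/2}$. Since $\tilde Z(\mu+\zeta)\ge k^{-21/10}/(2L)$, it follows that $\pi>0$.

\item[(b)] $|\sum Z\mu-(1-s)|\le C\sqrt V/k$, by Chebyshev's inequality. In particular, $\sum Z\mu\le2$.

\item[(c)] $|\sum\Xi h|\le C\bar h\sqrt{V/k}$. Indeed, $\Xi$ vanishes on $K$ and $\sum_{(i,j)\notin K}h_{ij}^2\le k^3\bar h^2$, so the variance of $\sum\Xi h$ is at most $CV\bar h^2/k$.

\item[(d)] On $\mathcal{G}$,
\[
\sum\frac{(\tilde Z-Z)^2(\mu+\zeta)^2}{Z\mu}+\sum\frac{(\Pi\Xi)^2}{Z\mu}\le\frac{CV}{k}.
\]
This is Markov's inequality. The first sum has at most $k$ nonzero terms, each with expectation at most $CVk^{-2}$ on $\mathcal{G}$, because $(1-Z)^2/Z\le Z+1/Z$. The second has $k^2$ terms, each with expectation at most $CVk^{-3}$ on $\mathcal{G}$, by the Cauchy--Schwarz inequality and \eqref{eq:moments}.
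\end{enumerate}

For $y>0$ and any real $x$, we have $e^x\ge y(1+x-\log y)\ge yx+1-(y-1)^2$. Apply this in each cell with $x=z$ and $y=\pi/(Z\mu)$ to obtain
\begin{equation}\label{eq:tangent}
S\ge\sum\pi z+\sum Z\mu-\sum\frac{(\pi-Z\mu)^2}{Z\mu}.
\end{equation}
By (C1), $\sum\mu z\ge(m-1)(|\mu|-|f||g|)\ge-(m-1)s$. By (c) and \eqref{eq:small}, $|\sum\Xi h|\le C\bar h\kappa/c_1\le t\bar h/2$ when $c_1$ is large. Since $\Pi^\perp z=(m-1)h$,
\[
\sum\pi z=\sum\mu z+(m-1)\Big(t\bar h+\sum\Xi h\Big)\ge-\frac{\kappa^2}{c_1}+\frac{c_0t_0\kappa^2}{2}.
\]
Next, $\pi-Z\mu=(\tilde Z-Z)(\mu+\zeta)+Z\zeta-\Pi\Xi$. By (b) and (d), the last sum in \eqref{eq:tangent} is at most
\[
3(4Lt)^2\sum Z\mu+\frac{CV}{k}\le96L^2t^2+\frac{CV}{k}\le\frac{c_0t_0\kappa^2}{4}+\frac{CV}{k}.
\]
Substituting these bounds in \eqref{eq:tangent}, and using (b) and \eqref{eq:small},
\[
S\ge1+\kappa^2\Big(\frac{c_0t_0}{4}-\frac{2}{c_1}-\frac{C}{c_1^2}\Big).
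\]
On the other hand, \eqref{eq:S} and \eqref{eq:small} give $S\le1+C\kappa^2/c_1^2$. For large $c_1$ this is a contradiction. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:minimax}}

We write $x\asymp y$ when $x/y$ is bounded above and below by positive constants that depend only on the fixed quantities in the theorem. Let $m_0=\eps^{-1}(\eps^{1/\sigma}\xi)^{1/2}$. Then $m_0\ge\eps^{-1+1/(2\sigma)}$ and $m_0\ge\min(1/\eps,s/\eps^2)$. For small $\eps$, the assumptions therefore give
\begin{equation}\label{eq:m0}
m_0\ge\log^2(1/\eps).
\end{equation}

By Lemma~\ref{lem:approx}, there is a power of two $k\asymp\eps^{-1/\sigma}$ such that $\Delta(\nu^{(k)})\ge\eps/2$ for every $\nu\in\mathcal{A}$. Apply Proposition~\ref{prop:power} with $\eps/2$ in place of $\eps$, and with
\[
\xi_k=\max\{3,\ 1/\alpha,\ k\min(1,2s/\eps)^2\}\asymp\xi
\]
in place of $\xi$. Choose $m$ and then $r$ to be the smallest permitted powers of two. By \eqref{eq:m0}, $m\asymp m_0$ and $r\asymp m_0^2/\log\xi$. The power is thus at least $1-\beta$ whenever $n\ge16Lk^2r$, and
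\[
16Lk^2r\asymp\eps^{-2/\sigma}m_0^2/\log\xi=\eps^{-2-1/\sigma}\xi/\log\xi .
\]

For the combined test, repeat this choice with $\xi'=\max\{\xi_k,\log^7(1/\eps)\}\le k$. The resulting $k,m,r$ are bounded by a fixed power of $1/\eps$. The reciprocal of the level assigned to them is therefore $\mathcal{O}(\log^6(1/\eps))$, which is at most $\xi'$ for small $\eps$. Proposition~\ref{prop:power} applies at that level and gives the stated bound. \qed

\section{Proof of lower bounds}

We prove the lower bound in Theorem~\ref{thm:minimax}. Throughout, $\eps$ is small.

\subsection{The alternatives}

Choose an integer $J\ge2$ and a smooth function $\chi$ of period one, both depending only on $s_0$, such that
\[
0\le\chi\le\frac{2}{1+s_0},\qquad\int_0^1\chi=1,\qquad\chi=0\text{ on }[-1/J,1/J].
\]
Let $\psi$ be a smooth function supported in $(0,1)$, with $|\psi|\le1$, $\psi(1-x)=-\psi(x)$ and $\int_0^{1/2}\psi=1/3$. Put $d=\min(s,\eps)$ and $\delta=18J^2\eps$.

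Divide $[0,1]$ into $J$ equal intervals $B_1,\ldots,B_J$. For a multiple $k$ of $J$, let $\mathcal{D}$ be the set of cells of the $k\times k$ grid that lie in the squares $B_l\times B_l$. For a cell $u=(i,j)$, put $\psi_u(x,y)=\psi(kx-i+1)\psi(ky-j+1)$. For $\theta\in[-1,1]^{\mathcal{D}}$, define the density
\[
\mu_\theta(x,y)=1-d-(s-d)\chi(x-y)+\delta\sum_{u\in\mathcal{D}}\theta_u\psi_u(x,y).
\]
Both of its marginal densities equal $1-s$. Let $\nu_\theta$ be the observed law in which $\mu,a,b$ have densities $\mu_\theta,s_1,s_2$, and $w=s_3$. It arises by MCAR masking of the density $\mu_\theta/(1-s)$, and it is affine in $\theta$.

On the squares $B_l\times B_l$, the term with $\chi$ vanishes and $1/2\le\mu_\theta\le2$. Elsewhere $\mu_\theta\ge(1-s_0)/(1+s_0)$. Choose $L_0\ge2(1+s_0)/(1-s_0)$ so large that $1-d-(s-d)\chi(x-y)$ is always $(\sigma,L_0/2)$-smooth. The last term of $\mu_\theta$ is $(\sigma,C\delta k^\sigma)$-smooth. Hence we can choose $k\asymp\eps^{-1/\sigma}$ so that every $\mu_\theta$ is $(\sigma,L)$-smooth.

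\begin{lemma}\label{lem:far}
If $\theta\in\{-1,1\}^{\mathcal{D}}$, then $\Delta(\nu_\theta)\ge\eps$, and hence $\nu_\theta\in\mathcal{A}$.
\end{lemma}

\begin{proof}
The complete part of any compatible law is at most some $P\otimes Q$. So it suffices to show that the positive part of the signed measure $\mu_\theta-P\otimes Q$ has mass at least $\eps$. Since $\sum_l\sqrt{P(B_l)Q(B_l)}\le1$, some $l$ has $P(B_l)Q(B_l)\le J^{-2}$. On $B_l\times B_l$, the signed measure then has total mass at least $-d/J^2\ge-\eps$.

Split each grid cell of this square into four equal quadrants. Their $\mu_\theta$-masses are $(1-d)/(4k^2)\pm\delta/(9k^2)$, in a chequerboard pattern. The smaller singular value of this $2\times2$ matrix is $2\delta/(9k^2)$. Its distance from any matrix of rank at most one is at least this value in the Frobenius norm, and hence in the entrywise $\ell_1$ norm. Summing over the $(k/J)^2$ cells, the variation norm of the signed measure on $B_l\times B_l$ is at least $2\delta/(9J^2)=4\eps$. Its positive part therefore has mass at least $(4\eps-\eps)/2\ge\eps$.
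\end{proof}

\subsection{The mechanism}

Let $\mathbb{P}_1$ be the law of $n$ i.i.d.\ records from $\nu_\theta$, where $\theta$ is uniform on $\{-1,1\}^{\mathcal{D}}$. Given the earlier records, the next one has law $\nu_{\bar\theta}$, where $\bar\theta$ is the posterior mean of $\theta$. The likelihood factorizes over the cells, so
\[
\bar\theta_u=\tanh S_u,\qquad S_u=\sum_l\operatorname{artanh}\frac{\delta\psi_u(X_l,Y_l)}{1-d},
\]
where the sum runs over the earlier complete pairs. Let $\theta'$ be obtained by clipping each coordinate of $\bar\theta$ to $[-d/\delta,d/\delta]$. Then $\mu_{\theta'}\le1$.

Now let the complete sample be uniform on $[0,1]^2$, and mask its pairs in order. For each pair $(x,y)$, compute $\theta'$ from the records already produced, and keep the pair complete with probability $\mu_{\theta'}(x,y)$. Otherwise, show only $x$, only $y$, or neither, with probabilities $s_1/s$, $s_2/s$ and $s_3/s$. If $s=0$, the pair is always kept. Both marginal densities of $1-\mu_{\theta'}$ equal $s$, so the new record has conditional law $\nu_{\theta'}$. Let $\mathbb{P}_0$ be the resulting law of the $n$ records. Every valid test rejects with probability at most $\alpha$ under $\mathbb{P}_0$.

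\subsection{Comparison of the two laws}

The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so
\[
\mathrm{KL}(\nu_{\bar\theta},\nu_{\theta'})\le\frac{2\delta^2}{k^2}\sum_{u\in\mathcal{D}}(\bar\theta_u-\theta'_u)^2\le\frac{2\delta^2}{k^2}\sum_{u\in\mathcal{D}}(|S_u|-d/\delta)_+^2 .
\]
Under $\mathbb{P}_1$ and given $\theta$, the variable $S_u$ is a sum of at most $n$ i.i.d.\ increments $\omega$, one for each earlier record. Each satisfies $|\omega|\le2\delta$ and is nonzero with probability at most $2/k^2$. By the antisymmetry of $\psi$, the constant part $1-d$ of the density contributes nothing to $\E\omega$, so $|\E\omega|\le2\delta^2/k^2$. For $1\le t\le1/(2\delta)$ it follows that
\[
\E e^{\pm t\omega}\le1+t|\E\omega|+t^2\E\omega^2\le\exp(10t^2\delta^2/k^2).
\]
Using $x_+^2\le t^{-2}e^{tx}$ and the chain rule for the divergence, we obtain
\begin{equation}\label{eq:KL}
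\mathrm{KL}(\mathbb{P}_1,\mathbb{P}_0)\le\frac{4n\delta^2}{t^2}\exp\Big(\frac{10t^2\delta^2n}{k^2}-\frac{td}{\delta}\Big).
\end{equation}

Let $\xi_0=3+k(d/\eps)^2\asymp\xi$ and $\ell=\log\xi_0$, and take
\[
t=5\,(\delta/\eps)\,\ell\sqrt{k/\xi_0}.
\]
Then $t\ge1$, and $t\delta\asymp\ell/m_0$ tends to zero with $\eps$ by \eqref{eq:m0}. So this choice is permitted. Suppose $n\le c\,k\xi_0/(\eps^2\ell)$ for a constant $c\le1/\{250(18J^2)^4\}$. Then
\[
\frac{4n\delta^2}{t^2}\le c\,\xi_0^2,\qquad\frac{10t^2\delta^2n}{k^2}\le\ell,\qquad\frac{td}{\delta}=5\ell\sqrt{1-3/\xi_0}.
\]
The last quantity is nonnegative, and is at least $3\ell$ when $\xi_0\ge6$. In all cases, \eqref{eq:KL} gives $\mathrm{KL}(\mathbb{P}_1,\mathbb{P}_0)\le216c$.

By Pinsker's inequality, every valid test rejects with probability at most $\alpha+\sqrt{108c}$ under $\mathbb{P}_1$. For small $c$ this is less than $1-\beta$. By Lemma~\ref{lem:far}, the test then has power less than $1-\beta$ at some member of $\mathcal{A}$. Hence
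\[
n^*\ge c\,\frac{k\xi_0}{\eps^2\log\xi_0}\asymp\eps^{-2-1/\sigma}\frac{\xi}{\log\xi},
\]
which completes the proof of Theorem~\ref{thm:minimax}. \qed

\end{document}
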